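# Sharp PAC-Bayesian Bounds for Mixtures of Adversarial Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian bounds of Mbacke, Clerc and Germain control the average risk of a generator drawn from a posterior. A stochastic generator, however, samples from the posterior's mixture. We determine how well this mixture can be certified. Let $k$ bound the KL divergence to the prior, and let $s\ge n^{-1/2}$ bound the expected distance between two fake samples of size $n$. Over arbitrary critic families, the optimal certificate exceeds the empirical risk by $\Theta(\min\{1,(ks)^{1/3}\})$ when $k\ge1$. For the Wasserstein distance on arbitrary bounded metric spaces, the optimal excess is $\Theta(\min\{1,(ks^2)^{1/3}\})$ when $k\ge\log n$. The lower bounds hold for every valid certificate, whatever its form. In particular, the rate $\sqrt{k/n}$ does not extend to mixtures.

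## 1. Introduction

Adversarial generative models (Goodfellow et al., 2014; Arjovsky et al., 2017) are trained against a family of critics. Mbacke et al. (2023) gave PAC-Bayesian guarantees for such models that need no bound on the complexity of this family. Their results concern the *Gibbs risk*, which is the posterior average of the risks of individual generators.

**Motivation.** When the weights of a network are redrawn for each sample, its output follows the mixture of the generators. The mixture is also all that a single critic sees when it is trained against a random generator. Ensembles and Bayesian GANs (Arora et al., 2017; Hoang et al., 2017; Saatchi and Wilson, 2017) rely on the mixture being better than its members. If two generators each produce one mode of a bimodal distribution, their mixture can be exact while the Gibbs risk stays constant. We therefore ask how far the bounds of Mbacke et al. can be improved by replacing the empirical Gibbs risk with the empirical risk of the mixture.

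### 1.1. Notations and Preliminaries

Throughout, $(\mathcal X,d)$ is a complete separable metric space of diameter at most $1$. Other finite diameters follow by scaling. The critics form a symmetric subset $\mathcal F$ of the set $\mathrm{Lip}_1$ of $1$-Lipschitz functions. We write $Pf=\int f\,dP$ and
$$d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}\,(Pf-Qf).$$
For $\mathcal F=\mathrm{Lip}_1$, this is the Wasserstein distance $W_1$.

**Risks.** The training set $S$ consists of $n$ independent draws from $P^*$, with empirical measure $P^*_n$. For a distribution $Q$, let $Q_m,Q'_m$ be the empirical measures of two independent fake samples of size $m$ from $Q$. The empirical and population risks of Mbacke et al. are
$$\hat{\mathcal R}_S(Q)=\mathbb E_{Q_n}\,d_{\mathcal F}(P^*_n,Q_n),\qquad \mathcal R(Q)=\mathbb E_S\,\hat{\mathcal R}_S(Q),$$
where $Q$ is held fixed in both expectations. Jensen's inequality gives
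$$d_{\mathcal F}(P^*,Q)\le\mathcal R(Q),\qquad d_{\mathcal F}(P_n^*,Q)\le\hat{\mathcal R}_S(Q).\tag{1}$$

**Mixtures.** Each generator $g\in\mathcal G$ has an output distribution $P^g$. A prior $\pi$ on $\mathcal G$ is fixed independently of $S$. The mixture of a posterior $\rho$ is $P^\rho=\int P^g\,d\rho(g)$.

**Self-distance.** We call
$$\sigma_m(Q)=\mathbb E\,d_{\mathcal F}(Q_m,Q'_m)$$
the self-distance of $Q$ at size $m$. Evaluating it requires no real data.

### 1.2. Related Works

The closest work is that of Mbacke et al. (2023). By convexity, their bound also controls $d_{\mathcal F}(P^*,P^\rho)$, but it never falls below the empirical Gibbs risk. The bounds of Arora et al. (2017) and Zhang et al. (2018), and the ensemble bounds of Adlam et al. (2019), apply directly to mixtures. They require the critics to have few parameters or small Rademacher complexity on the real data. Aiyer et al. (2026) study the evaluation of generative models through the VC and fat-shattering dimensions of the critics. We assume nothing about the complexity of the critics on the real data.

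Our first upper bound adapts a device from margin theory: replace an average by $m$ sampled terms and pay $m$ times the divergence (Schapire et al., 1998; Langford et al., 2001; Biggs and Guedj, 2022). Here the self-distance takes the place of the margin. It is a version of the $k$-variance of Solomon et al. (2022), which Chuang et al. (2021) used for classification.

Hundrieser et al. (2022) showed that empirical optimal transport adapts to the simpler of two fixed measures. Our Wasserstein bound borrows their idea of describing a potential through the simpler measure. In our setting that measure, including its support, depends on the data. We handle this by PAC-Bayesian chaining, a technique due to Audibert and Bousquet (2007). The proof uses a comparison between empirical and quantization errors, for which we claim no priority; see Boedihardjo (2025) for such comparisons on general metric spaces.

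The lower bounds use the chi-square method (Ingster and Suslina, 2003). The first construction is inspired by the random hashing protocol for equality (Kushilevitz and Nisan, 1997).

### 1.3. Our Contributions

Suppose that $\mathrm{KL}(\rho\|\pi)\le k$ and $\sigma_n(P^\rho)\le s$, with $k\ge1$ and $n^{-1/2}\le s\le1$. The table gives the worst-case amount that must be added to the empirical risk, at constant confidence. All rates are capped at $1$.

| Risk | Critics | Added term | Reference |
|---|---|---|---|
| Gibbs | arbitrary | $O(\sqrt{k/n})$ | Mbacke et al. (2023) |
| Mixture | arbitrary | $\Theta((ks)^{1/3})$ | Theorems 3.1 and 3.4 |
| Mixture | $\mathrm{Lip}_1$ | $\Theta((ks^2)^{1/3})$ for $k\ge\log n$ | Theorems 3.5 and 3.6 |

For arbitrary critics we prove more: the bound is optimal as a function of the whole sequence $\sigma_1,\dots,\sigma_n$. We also deduce a bound that involves only the divergence and the empirical risk of the mixture. We know of no earlier matching bounds for mixtures of generators that are free of the critics' complexity on the data.

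## 2. PAC-Bayesian Theory

We first state the result that we extend.

**Theorem 2.1** (Mbacke et al., 2023). *Fix $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\rho$ equivalent to $\pi$ satisfies*
$$\mathbb E_{g\sim\rho}\mathcal R(P^g)\le\mathbb E_{g\sim\rho}\hat{\mathcal R}_S(P^g)+\frac{\mathrm{KL}(\rho\|\pi)+\log(1/\delta)}{\lambda}+\frac\lambda{4n}.$$

Its proof rests on two standard facts, which we also use (see Boucheron et al., 2013). The first is the change of measure inequality: for bounded measurable $\varphi$,
$$\mathbb E_\nu\varphi\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^{\varphi}.\tag{2}$$
The second is the bounded differences inequality. If $Z(S)$ is centered and changes by at most $1/n$ when one point of $S$ is replaced, then
$$\mathbb E\,e^{\lambda Z}\le e^{\lambda^2/(8n)}\quad\text{for all }\lambda\in\mathbb R.\tag{3}$$

For losses with small mean, we need the following bound. Here $\mathrm{kl}$ denotes the divergence between Bernoulli distributions.

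**Theorem 2.2** (Seeger, 2002; Maurer, 2004). *Let $\mu$ be a prior on a measurably parametrized family of functions $h:\mathcal X\to[0,1]$. With probability at least $1-\delta$, every posterior $\nu$ satisfies*
$$\mathrm{kl}\big(\mathbb E_\nu P_n^*h\,\big\|\,\mathbb E_\nu P^*h\big)\le\xi:=\frac{\mathrm{KL}(\nu\|\mu)+\log((n+1)/\delta)}n.$$

Since $\mathrm{kl}(a\|b)\ge(a-b)^2/(2a)$ for $a>b$, this implies
$$\mathbb E_\nu(P_n^*-P^*)h\le\sqrt{2\xi\,\mathbb E_\nu P^*h}+2\xi.\tag{4}$$

## 3. PAC-Bayesian Bounds for Mixtures of Generators

Our upper bounds control $\mathcal R(P^\rho)-d_{\mathcal F}(P_n^*,P^\rho)$. By (1), this quantity dominates both $\mathcal R(P^\rho)-\hat{\mathcal R}_S(P^\rho)$ and $d_{\mathcal F}(P^*,P^\rho)-d_{\mathcal F}(P^*_n,P^\rho)$.

### 3.1. Bounds for arbitrary critic families

**Theorem 3.1.** *Let $\delta\in(0,1)$ and write $\kappa=1+\mathrm{KL}(\rho\|\pi)$. With probability at least $1-\delta$ over $S$, the following hold for all posteriors $\rho$ with finite divergence.*

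*(i)*
$$\mathcal R(P^\rho)\le d_{\mathcal F}(P_n^*,P^\rho)+\min_{1\le m\le n}\left\{\sigma_m(P^\rho)+\sqrt{\frac{m\kappa+\log(1/\delta)}n}\right\}.$$

*(ii)*
$$\mathcal R(P^\rho)\le d_{\mathcal F}(P_n^*,P^\rho)+2\big(\kappa\,\sigma_n(P^\rho)\big)^{1/3}+\sqrt{\frac{\kappa+\log(1/\delta)}n}.$$

*Proof Idea.* We treat a fake sample of size $m$ as the hypothesis. Its law has divergence at most $m\,\mathrm{KL}(\rho\|\pi)$ from $(P^\pi)^{\otimes m}$, and it approximates the mixture within $\sigma_m$. Part (ii) follows from $\sigma_m\le n\sigma_n/m$. The details are in Section A.2. □

The proof only uses that each critic has oscillation at most $1$. After halving, it therefore also covers the $[-1,1]$-valued critics of total variation models.

The triangle inequality through $P_n^*$ gives $\sigma_n(Q)\le2\hat{\mathcal R}_S(Q)$, so the self-distance can be eliminated.

**Corollary 3.2.** *On the event of Theorem 3.1,*
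$$\mathcal R(P^\rho)\le\hat{\mathcal R}_S(P^\rho)+2\big(2\kappa\,\hat{\mathcal R}_S(P^\rho)\big)^{1/3}+\sqrt{\frac{\kappa+\log(1/\delta)}n}.$$

The estimate $\sigma_m\le n\sigma_n/m$ looks wasteful, since the central limit theorem suggests a factor $\sqrt{n/m}$. We now show that Theorem 3.1 is nevertheless optimal. An *instance* is a tuple $(\mathcal X,d,\mathcal F,\mathcal G,\pi)$.

**Definition 3.3** (Certificate). Fix an instance and $n$. A *certificate* is a function $B(S,\rho)$ such that, for every $P^*$,
$$\mathbb P_S\big[\,d_{\mathcal F}(P^*,P^\rho)\le B(S,\rho)\text{ for all }\rho\,\big]\ge0.9.$$
A set of posteriors *forces slack* $\eta$ if, for every certificate $B$, there are a distribution $P^*$ and a posterior $\rho$ in the set such that
$$\mathbb P_S\Big[B(S,\rho)\ge\max\big\{d_{\mathcal F}(P^*,P^\rho),\,\hat{\mathcal R}_S(P^\rho)\big\}+\eta\Big]\ge\frac12.$$

A certificate may use the sample and the instance in any way. By (1), every upper bound on $\mathcal R(P^\rho)$ that holds for all $\rho$ with confidence $0.9$ is a certificate.

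**Theorem 3.4.** *There are absolute constants $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and $k\ge1$.*

*(i) Let $s_1\ge\dots\ge s_n$ satisfy $m^{-1/2}\le s_m\le1$, with $ms_m$ nondecreasing. There is a finite instance in which the posteriors with $\mathrm{KL}(\rho\|\pi)\le k$ and $\sigma_m(P^\rho)\le s_m$ for all $m\le n$ force slack*
$$c\,\min\Big\{1,\ \min_{1\le m\le n}\big(s_m+\sqrt{mk/n}\big)\Big\}.$$

*(ii) Let $s\in[n^{-1/2},1]$. There is a finite instance in which the posteriors with $\mathrm{KL}(\rho\|\pi)\le k$ and $\sigma_n(P^\rho)\le s$ force slack $c\min\{1,(ks)^{1/3}\}$.*

Every self-distance sequence has the two monotonicity properties required in (i), by Lemma A.1.

*Proof Idea.* Among about $e^{nt^2}$ independent critics, a bias $t$ in one unknown critic cannot be detected from $n$ points. For each critic we build a posterior that makes this critic the optimal one. With probability of order $t$, its mixture outputs a random hash of the critic's index, of length about $k/t$. This costs divergence $k$.

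Each critic checks whether the hash matches its own index. No wrong critic matches more than about $nt^2/(k/t)$ of the fake points. The self-distance at size $n$ is therefore about $t^3/k$, while the slack is about $t$. The details are in Section A.3. □

### 3.2. Bounds for the Wasserstein distance

When $\mathcal F=\mathrm{Lip}_1$, a small self-distance constrains the geometry of the mixture. This improves the exponent of $\sigma_n$ from $1/3$ to $2/3$, with no assumption on the dimension of the space or of the data.

**Theorem 3.5.** *Let $\mathcal F=\mathrm{Lip}_1$ and $\delta\in(0,1)$. Write $K=\mathrm{KL}(\rho\|\pi)+3\log(n+1)+\log(1/\delta)$. With probability at least $1-\delta$ over $S$, every posterior satisfies*
$$\mathcal R(P^\rho)\le W_1(P_n^*,P^\rho)+600\,K^{1/3}\big(\sigma_n(P^\rho)+n^{-1/2}\big)^{2/3}.$$

*Proof Idea.* We first show that $m$ random fake points quantize the mixture with error $O\big(\sqrt{n/m}\,(\sigma_n+n^{-1/2})\big)$. We then rebuild the optimal potential from its rounded values at $1,2,4,\dots$ fake points. The successive corrections are nonnegative and have small mean under the mixture. Optimality of the potential forces them to have small mean under $P^*$ too, so (4) is effective at each step. The details are in Section A.4. □

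**Theorem 3.6.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $k\ge\log n$ and $s\in[n^{-1/2},1]$. There is an instance on a finite metric space, with $\mathcal F=\mathrm{Lip}_1$, in which the posteriors with $\mathrm{KL}(\rho\|\pi)\le k$ and $\sigma_n(P^\rho)\le s$ force slack $c\min\{1,(ks^2)^{1/3}\}$.*

The proof is in Section A.5.

### 3.3. Rate of convergence

Taking $s=1$ shows that the divergence alone gives no rate for mixtures. The slack stays bounded below as $n\to\infty$, with $k=1$ for general critics and with $k=\log n$ for $W_1$.

Suppose next that the self-distances are at most $m^{-1/d_0}$ for some $d_0\ge2$, so that $d_0$ plays the role of a dimension of the fake data. For $1\le k\le n$, Theorems 3.1(i) and 3.4(i) give the optimal rate
$$(k/n)^{1/(d_0+2)}.$$
The dimension thus enters the exponent, which it does not do in Theorem 2.1. Even for self-distances $m^{-1/2}$, the worst-case rate is $(k/n)^{1/4}$.

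## 4. Examples

### 4.1. Preliminary Discussion

The bounds give training objectives for a stochastic generator facing one shared critic, because
$$\sup_{f\in\mathcal F}\mathbb E_{g\sim\rho}\big[P_n^*f-P^gf\big]=d_{\mathcal F}(P_n^*,P^\rho).$$
One pair of fresh fake samples suffices to bound the self-distance. By McDiarmid's inequality, $\sigma_n(Q)\le d_{\mathcal F}(Q_n,Q_n')+\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$. As with the empirical risk, a numerical certificate needs an upper bound on the supremum over critics. When the generators in the posterior are nearly identical, Theorem 2.1 can be the better bound, and a union bound allows the use of both.

### 4.2. The role of the fake sample

Corollary 3.2 depends on the fake sample being finite. It becomes false if $\hat{\mathcal R}_S(P^\rho)$ is replaced throughout by $d_{\mathcal F}(P_n^*,P^\rho)$. To see this, take $n$ points at mutual distance $1$, with $\mathcal F=\mathrm{Lip}_1$ and one constant generator per point. Let $P^*$ and $\pi$ be uniform and set $\rho=P_n^*$. Then $W_1(P_n^*,P^\rho)=0$ and $\mathbb E\,\mathrm{KL}(\rho\|\pi)\le\log\mathbb E\big[n\sum_xP_n^*(x)^2\big]<\log2$. Yet $W_1(P^*,P^\rho)$ is the fraction of unobserved points, which tends to $1/e$ in probability.

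With a finite fake sample, a fractional power of the empirical risk is still unavoidable.

**Proposition 4.1.** *Let $1\le D\le n/4$ be an integer. There are an instance and a distribution $P^*$ such that, with probability at least $3/4$, some posterior satisfies*
$$\mathrm{KL}(\rho\|\pi)\le\log6,\qquad\hat{\mathcal R}_S(P^\rho)\le D/n,\qquad\mathcal R(P^\rho)\ge\tfrac14\sqrt{D/n}.$$

The proof is in Section A.6. Taking $D/n$ to be a small constant shows that, at bounded divergence, a bound $\mathcal R\le C\hat{\mathcal R}_S^{\,\alpha}+o(1)$ valid for all critic families requires $\alpha\le1/2$.

## 5. Conclusion and Future Works

Certifying the mixture instead of the average generator changes the PAC-Bayesian rate from a square root to a cube root, governed by the distance between two fake samples. We determined this rate up to constants for arbitrary critics and for the Wasserstein distance.

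Two questions remain open. First, for bounds that use only the divergence and the empirical risk, we have shown only that the best exponent $\alpha$ lies in $[1/3,1/2]$. Second, our lower bounds use large, specially built spaces. Better rates may hold for particular architectures, or for $W_1$ in Euclidean space.

## A. Proofs

### A.1. Preliminaries

**Lemma A.1.** *For all distributions $\mu$ and $Q$:*

*(a) $\mathbb E\,d_{\mathcal F}(\mu,Q_m)$ is nonincreasing in $m$ and is at most $d_{\mathcal F}(\mu,Q)+\sigma_m(Q)$.*

*(b) $\sigma_m(Q)$ is at most $1$ and nonincreasing in $m$, and $m\sigma_m(Q)$ is nondecreasing.*

*Proof.* For $m\le m'$, the empirical measure of $m'$ points is the average of the empirical measures of their $m$-element subsamples. Joint convexity of $d_{\mathcal F}$ gives both nonincreasing claims. Jensen's inequality over $Q_m'$ gives $\mathbb E\,d_{\mathcal F}(Q_m,Q)\le\sigma_m(Q)$, and the triangle inequality completes (a). The diameter gives $\sigma_m\le1$. Finally,
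$$m\sigma_m(Q)=\mathbb E\sup_{f\in\mathcal F}\sum_{i\le m}\big(f(y_i)-f(y_i')\big),$$
and by Jensen's inequality, adding an independent centered term cannot decrease this expectation. □

Both lower bounds use the next lemma.

**Lemma A.2.** *Let $\mathcal X$ and $V$ be finite. For $v\in V$, let $\rho_v$ be a posterior and let $P_v$ be a distribution with density $L_v$ with respect to a distribution $P_0$. Suppose that, for some $a,\eta>0$:*

1. *$\mathbb E_{v,v'}\big(P_0[L_vL_{v'}]\big)^n\le1+1/25$, where $v,v'$ are independent and uniform on $V$.*
2. *$d_{\mathcal F}(P_0,P^{\rho_v})\ge a$ for every $v$.*
3. *For every $v$, we have $d_{\mathcal F}(P_v,P^{\rho_v})\le a-\eta$, and $\hat{\mathcal R}_S(P^{\rho_v})\le a-\eta$ with probability at least $3/4$ under $S\sim P_v^{\otimes n}$.*

*Then $\{\rho_v:v\in V\}$ forces slack $\eta$.*

*Proof.* Let $\bar P=\mathbb E_vP_v^{\otimes n}$. The left side of condition 1 equals $1+\chi^2(\bar P\|P_0^{\otimes n})$. Hence the probabilities of any event under $\bar P$ and $P_0^{\otimes n}$ differ by at most $\frac12\sqrt{1/25}=0.1$.

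Let $B$ be a certificate and let $E$ be the event that $B(S,\rho_v)\ge a$ for all $v$. Condition 2 gives $P_0^{\otimes n}(E)\ge0.9$. Thus $\bar P(E)\ge0.8$, and some $v$ has $P_v^{\otimes n}(E)\ge0.8$. Take $P^*=P_v$ and $\rho=\rho_v$. The event $E$ and the event of condition 3 hold together with probability at least $0.55$. □

In all constructions below the generators are constant maps, so we identify a posterior with its mixture.

### A.2. Proof of Theorem 3.1

(i) For $y\in\mathcal X^m$, let $\mu_y=\frac1m\sum_j\delta_{y_j}$ and
$$Z(S,y)=\mathbb E_{S}\big[d_{\mathcal F}(P_n^*,\mu_y)\big]-d_{\mathcal F}(P_n^*,\mu_y).$$
For fixed $y$, this variable is centered and has differences bounded by $1/n$. Let $\gamma$ be an independent standard Gaussian variable. By (3),
$$\mathbb E_S\,e^{nZ^2}=\mathbb E_\gamma\mathbb E_S\,e^{\sqrt{2n}\,\gamma Z}\le\mathbb E_\gamma\, e^{\gamma^2/4}=\sqrt2.$$
The variable
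$$Y=\sum_{m=1}^ne^{-m}\,\mathbb E_{y\sim(P^\pi)^{\otimes m}}\,e^{nZ(S,y)^2}$$
therefore has mean at most $\sqrt2/(e-1)<1$. By Markov's inequality, $Y\le1/\delta$ with probability at least $1-\delta$. We work on this event, which does not depend on $\rho$ or $m$.

Let $Q=P^\rho$ and $m\le n$. Tensorization and data processing give
$$\mathrm{KL}\big(Q^{\otimes m}\,\|\,(P^\pi)^{\otimes m}\big)\le m\,\mathrm{KL}(\rho\|\pi).$$
For $y\sim Q^{\otimes m}$, inequality (2) then yields $n\,\mathbb E_yZ^2\le m\kappa+\log(1/\delta)$. Using the two parts of Lemma A.1(a) in turn,
$$\begin{aligned}\mathcal R(Q)&\le\mathbb E_y\big[d_{\mathcal F}(P_n^*,\mu_y)+Z(S,y)\big]\\&\le d_{\mathcal F}(P_n^*,Q)+\sigma_m(Q)+\sqrt{\frac{m\kappa+\log(1/\delta)}n}.\end{aligned}$$

(ii) Write $\sigma=\sigma_n(Q)$ and take $m=\max\{1,\lceil n\sigma^{2/3}\kappa^{-1/3}\rceil\}$. Since $\sigma\le1\le\kappa$, we have $m\le n$. Lemma A.1(b) gives $\sigma_m(Q)\le n\sigma/m\le(\kappa\sigma)^{1/3}$. Also, $m\kappa/n\le(\kappa\sigma)^{2/3}+\kappa/n$. Substituting into (i) and using $\sqrt{a+b}\le\sqrt a+\sqrt b$ finishes the proof. □

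### A.3. Proof of Theorem 3.4

(i) Let $\varepsilon=\min\{1,\min_m(s_m+\sqrt{mk/n})\}$. Since $s_m\ge m^{-1/2}$ and $k\ge1$, we have $\varepsilon\ge n^{-1/4}$. We first show that
$$s_m\ge\min\Big\{\frac\varepsilon2,\ \frac{n\varepsilon^3}{16km}\Big\}\quad\text{for all }m\le n.\tag{5}$$
Let $m_0=\lfloor n\varepsilon^2/(4k)\rfloor$. If $m_0=0$, then $s_m\ge1/m\ge n\varepsilon^3/(16km)$. Otherwise $m_0\ge n\varepsilon^2/(8k)$, and the definition of $\varepsilon$ gives $s_{m_0}\ge\varepsilon/2$. The two monotonicity assumptions then give $s_m\ge\frac\varepsilon2\min\{1,m_0/m\}$, which implies (5).

**The instance.** Set
$$t=10^{-3}\varepsilon,\qquad p=8t,\qquad M=\lceil25e^{nt^2}\rceil,\qquad q=\lfloor e^{k/p}\rfloor.$$
Since $nt^2\ge10^{-6}\sqrt n$, we can make $nt^2$ larger than any absolute constant by choosing $n_0$. In particular, $\log M\le2nt^2$. Also $k/(2p)\le\log q\le k/p$.

Let $H$ be the set of all maps from $[M]$ to $[q]$. The space is the disjoint union
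$$\mathcal X=\{-1,1\}^M\ \sqcup\ (H\times[q])\ \sqcup\ \{o\},$$
with distance $1$ between distinct points. The critics are $\pm f_u$ for $u\in[M]$, where
$$f_u(x)=\tfrac12x_u,\qquad f_u(h,b)=\tfrac12\mathbf 1[h(u)=b],\qquad f_u(o)=0.$$
They take values in $[-\frac12,\frac12]$, so they are $1$-Lipschitz. For $v\in[M]$ and $h$ uniform on $H$, define
$$\pi=(1-p)\delta_o+p\,\mathrm{Unif}(H\times[q]),\qquad\rho_v=(1-p)\delta_o+p\,\mathrm{Law}(h,h(v)).$$
Then $\mathrm{KL}(\rho_v\|\pi)=p\log q\le k$. Moreover, $\rho_vf_v=4t$, and $\rho_vf_u=4t/q\le2t$ for $u\ne v$.

**The self-distances.** In a sample of size $m\le n$ from $\rho_v$, let $N_u$ count the points at which $f_u=\frac12$. Then $N_v\sim\mathrm{Bin}(m,p)$, and $N_u\sim\mathrm{Bin}(m,p/q)$ for $u\ne v$. Let $N_*=\max_{u\ne v}N_u$. With primes denoting an independent sample,
$$\sigma_m(\rho_v)=\frac{\mathbb E\max_u|N_u-N'_u|}{2m}\le\frac{\mathbb E|N_v-N_v'|+2\,\mathbb EN_*}{2m}\le2\sqrt{\frac tm}+\frac{\mathbb EN_*}m.$$

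We bound $\mathbb EN_*$ in two ways. First, $N_*\le N_v$, so $\mathbb EN_*\le8tm$. Second, let $\lambda=\frac12\log q\ge k/(32t)$. For $u\ne v$,
$$\log\mathbb E\,e^{\lambda N_u}\le\frac{mp}qe^\lambda=mp\,e^{-\lambda}\le\frac{mp}\lambda\le256\,nt^2.$$
Jensen's inequality and $e^{\lambda N_*}\le\sum_{u\ne v}e^{\lambda N_u}$ give
$$\mathbb EN_*\le\frac{\log M+256\,nt^2}\lambda\le\frac{10^4\,nt^3}k.$$
Therefore
$$\sigma_m(\rho_v)\le2\sqrt{\frac tm}+\min\Big\{8t,\ \frac{10^4\,nt^3}{km}\Big\}.\tag{6}$$
The first term is at most $s_m/4$ because $s_m\ge m^{-1/2}$. The second is at most $s_m/4$ by (5). Thus $\sigma_m(\rho_v)\le s_m/2$. For $n_0$ large enough, (6) also gives
$$\sigma_n(\rho_v)\le t\big(2/\sqrt{nt}+0.01\big)\le t/8.$$

**The conditions of Lemma A.2.** Let $P_0$ be uniform on $\{-1,1\}^M$ and let $L_v(x)=1+tx_v$. We take $a=4t$ and $\eta=t/4$.

Since $P_0[L_vL_{v'}]=1+t^2\mathbf 1[v=v']$, the expectation in condition 1 is at most $1+e^{nt^2}/M\le1+1/25$. Since $P_0f_v=0$ and $\rho_vf_v=4t$, condition 2 holds.

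For condition 3, we have $P_vf_v=t/2$ and $P_vf_u=0$ for $u\ne v$. Hence $d_{\mathcal F}(P_v,\rho_v)=7t/2\le a-\eta$. Let $\bar x$ be the mean of $S\sim P_v^{\otimes n}$. By Hoeffding's inequality, the event
$$|\bar x_v-t|\le t/4,\qquad\max_{u\ne v}|\bar x_u|\le2t$$
fails with probability at most $2e^{-nt^2/32}+2Me^{-2nt^2}$. This is at most $1/4$ for $n_0$ large enough. On this event, $d_{\mathcal F}(P_n^*,\rho_v)\le\max\{4t-3t/8,\,3t\}$. Lemma A.1(a) then gives
$$\hat{\mathcal R}_S(\rho_v)\le4t-3t/8+t/8=a-\eta.$$
Lemma A.2 yields slack $\varepsilon/4000$.

(ii) Apply (i) with $s_m=\min\{1,ns/m\}$, which satisfies the assumptions and has $s_n=s$. For each $m$, either $s_m=1$ or $s_m\cdot(mk/n)=ks$. In the second case, $\max\{s_m,\sqrt{mk/n}\}\ge(ks)^{1/3}$. Hence $\varepsilon\ge\min\{1,(ks)^{1/3}\}$. □

### A.4. Proof of Theorem 3.5

In this section $\mathcal F=\mathrm{Lip}_1$. For $z\in\mathcal X^n$ and independent uniform signs $\omega_i$, let
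$$T(z)=\mathbb E_\omega\sup_{f\in\mathrm{Lip}_1,\ |f|\le1}\ \sum_{i=1}^n\omega_if(z_i).$$

**Lemma A.3.** *Let $1\le J\le n-1$, and let $r_i(J)$ be the $J$-th smallest of the distances $d(z_i,z_j)$ with $j\ne i$. Then $\sum_ir_i(J)\le128\sqrt J\,T(z)$.*

*Proof.* Write $r_i=r_i(J)$ and $N(i,\tau)=\#\{j\in[n]:d(z_i,z_j)<\tau\}$. For each $i$ with $r_i>0$, define its *level* as the largest integer $\ell\ge0$ such that
$$N(i,8^{-\ell}r_i)\le256^{-\ell}J.$$
The level exists because $N(i,r_i)\le J$ and $N(i,\tau)\ge1$ for all $\tau>0$.

Fix $\ell$, and put $A=256^{-\ell}J$ and $\tau_i=8^{-\ell}r_i$. Every index of level $\ell$ satisfies
$$N(i,\tau_i)\le A,\qquad N(i,\tau_i/8)>A/256.$$
Scan these indices in nonincreasing order of $\tau_i$. Keep $j$ unless $d(z_j,z_i)<\tau_i$ for some index $i$ already kept, and in that case assign $j$ to one such $i$. Let $I$ be the set of kept indices. Each $i\in I$ accounts for at most $A$ indices, itself included, and each of them has $\tau_j\le\tau_i$. Thus
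$$\sum_{j\text{ of level }\ell}\tau_j\le A\sum_{i\in I}\tau_i.\tag{7}$$

Distinct $i,i'\in I$ satisfy $d(z_i,z_{i'})\ge\max\{\tau_i,\tau_{i'}\}$. The functions $\varphi_i=(\tau_i/2-d(\cdot,z_i))_+$ are therefore positive on disjoint sets. If $\varphi_i(x)>0$ and $\varphi_{i'}(x')>0$, then
$$\varphi_i(x)+\varphi_{i'}(x')\le d(z_i,z_{i'})-d(x,z_i)-d(x',z_{i'})\le d(x,x').$$
It follows that every signed sum $\sum_{i\in I}\pm\varphi_i$ is $1$-Lipschitz and bounded by $1$.

Each $\varphi_i$ is at least $3\tau_i/8$ at more than $A/256$ of the points $z_j$. The Khinchin inequality $\mathbb E|\sum_j\omega_jc_j|\ge\|c\|_2/\sqrt2$ (Szarek, 1976) gives
$$T(z)\ge\sum_{i\in I}\mathbb E\Big|\sum_j\omega_j\varphi_i(z_j)\Big|\ge\frac{3\sqrt A}{128\sqrt2}\sum_{i\in I}\tau_i\ge\frac{\sqrt A}{64}\sum_{i\in I}\tau_i.$$
Combining this with (7),
$$\sum_{j\text{ of level }\ell}r_j\le64\cdot8^\ell\sqrt A\,T(z)=64\cdot2^{-\ell}\sqrt J\,T(z).$$
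Summing over $\ell\ge0$ proves the lemma. □

**Lemma A.4.** *Let $y_0,y_1,\dots$ be independent draws from $Q$, and let $\bar\sigma=\sigma_n(Q)+n^{-1/2}$. For $1\le m\le n-1$,*
$$\mathbb E\min_{1\le i\le m}d(y_0,y_i)\le128\,\bar\sigma\sqrt{\frac n{m+1}}.$$

*Proof.* Let $z,z'\sim Q^{\otimes n}$ be independent. Centering each $f$ and applying Jensen's inequality gives
$$\mathbb E\,T(z)\le\mathbb E\sup_{f\in\mathrm{Lip}_1}\sum_i\omega_i\big(f(z_i)-f(z_i')\big)+\mathbb E\Big|\sum_i\omega_i\Big|\le n\sigma_n(Q)+\sqrt n.$$
By Lemma A.3 and exchangeability, $\mathbb E\,r_1(J)\le128\bar\sigma\sqrt J$ for every fixed $J$.

Rank $z_2,\dots,z_n$ by distance to $z_1$, breaking ties by index. Independently choose a uniform $m$-element subset of $\{2,\dots,n\}$, and let $J$ be the smallest rank in it. Then $J$ is independent of $z$ and has mean $n/(m+1)$. The expectation in the lemma equals $\mathbb E\,r_1(J)$, which is at most $128\bar\sigma\sqrt{\mathbb EJ}$. □

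*Proof of Theorem 3.5.*

**The hypotheses.** Let $\Lambda=\{0,\frac1n,\dots,1\}$. Given a sequence of pairs $(y_i,a_i)\in\mathcal X\times\Lambda$, set $f_0=1$ and
$$f_j(x)=\min\Big\{1,\ \min_{i\le j}\big(a_i+d(x,y_i)\big)\Big\}.$$
These functions are $1$-Lipschitz, take values in $[0,1]$, and are nonincreasing in $j$. For $\ell\ge0$, the function
$$h_\ell=f_{\lfloor2^{\ell-1}\rfloor}-f_{2^\ell}$$
takes values in $[0,1]$ and is determined by the first $2^\ell$ pairs.

Apply Theorem 2.2 to $h_\ell$, with prior $(P^\pi\otimes\mathrm{Unif}(\Lambda))^{\otimes2^\ell}$ and confidence parameter $2^{-\ell-1}\delta$. With probability at least $1-\delta$, inequality (4) holds for all $\ell$ and all posteriors on pairs. We work on this event.

**The parameters.** Fix $\rho$. Put $Q=P^\rho$, $\bar\sigma=\sigma_n(Q)+n^{-1/2}$ and $\theta=(K\bar\sigma^2)^{1/3}$. Since $\mathcal R(Q)\le1$, we may assume $\theta<1$. Then $K/n\le\theta^3\le\theta$ and $K>2$, so $1\le n\theta/K<n/2$. Let $m=2^L$ be the largest power of two not exceeding $n\theta/K$. We have $m\le n-1$ and
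$$\frac{mK}n\le\theta,\qquad\bar\sigma\sqrt{\frac nm}\le\sqrt2\,\theta,\qquad\bar\sigma\le\theta.\tag{8}$$

**The posterior on pairs.** By Kantorovich duality (Villani, 2009, Theorem 5.10), some $1$-Lipschitz $f:\mathcal X\to[0,1]$ satisfies $P^*f-Qf=W_1(P^*,Q)$. Draw the $y_i$ independently from $Q$ and set $a_i=\lceil nf(y_i)\rceil/n$. Below, $\mathbb E$ refers to these draws.

Each pair has divergence at most $\mathrm{KL}(\rho\|\pi)+\log(n+1)$ from its prior. Since $\ell+1\le2^\ell$, the quantity $\xi$ of Theorem 2.2 at level $\ell\le L$ satisfies
$$\xi_\ell\le2^\ell K/n\le2^{-(L-\ell)}\theta.\tag{9}$$

**The approximation errors.** Since $f$ is $1$-Lipschitz, for $j\ge1$ we have
$$0\le f_j(x)-f(x)\le2\min_{i\le j}d(x,y_i)+\frac1n.$$
Since $f$ is optimal and $f_j$ is $1$-Lipschitz, $P^*f_j-Qf_j\le P^*f-Qf$. Together with Lemma A.4, these facts give
$$\mathbb E\,P^*(f_j-f)\le\mathbb E\,Q(f_j-f)\le257\,\bar\sigma\sqrt{\frac n{j+1}}\qquad(0\le j\le n-1).\tag{10}$$
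The case $j=0$ holds because $\bar\sigma\sqrt n\ge1$. As $h_\ell\le f_{\lfloor2^{\ell-1}\rfloor}-f$, inequalities (8) and (10) imply
$$\mathbb E\,P^*h_\ell\le514\cdot2^{(L-\ell)/2}\,\theta\quad(\ell\le L),\qquad\mathbb E\,Q(f_m-f)\le364\,\theta.\tag{11}$$

**Summing the levels.** We have $f_m=1-\sum_{\ell=0}^Lh_\ell$. By (4), (9) and (11),
$$\mathbb E\,(P^*-P_n^*)f_m=\sum_{\ell=0}^L\mathbb E\,(P_n^*-P^*)h_\ell\le\theta\sum_{i\ge0}\big(33\cdot2^{-i/4}+2\cdot2^{-i}\big)\le212\,\theta.$$
Since $f\le f_m$ and $f_m$ is $1$-Lipschitz,
$$W_1(P^*,Q)\le P^*f_m-Qf\le(P^*-P_n^*)f_m+W_1(P_n^*,Q)+Q(f_m-f).$$
Taking expectations gives $W_1(P^*,Q)\le W_1(P_n^*,Q)+576\,\theta$.

Finally, draw $n$ independent pairs from an optimal coupling of $P^*$ and $Q$. The two resulting empirical measures are at expected distance at most $W_1(P^*,Q)$. Comparing them with an independent fake sample gives $\mathcal R(Q)\le W_1(P^*,Q)+\sigma_n(Q)$. Since $\sigma_n(Q)\le\theta$, the theorem follows. □

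### A.5. Proof of Theorem 3.6

**The instance.** Set
$$\varepsilon=\min\{1,(ks^2)^{1/3}\},\qquad p=10^{-5}\varepsilon,\qquad D=\lceil4p^2n/k\rceil,\qquad q=\lfloor e^{k/p}\rfloor.$$
Then $\varepsilon\ge n^{-1/3}$, $D\le n$ and $k/(2p)\le\log q\le k/p$.

The space consists of a point $o$, points $y_{j,u}$ for $j\in[D]$ and $u\in[q]$, and points $(j,x)\in[D]\times\{0,1\}^q$. Put $d((j,x),y_{j,u})=\frac12$ when $x_u=1$, and let all other pairs of distinct points be at distance $1$. This is a metric because all nonzero distances lie in $[\frac12,1]$. For $v\in[q]^D$, define
$$\pi=(1-p)\delta_o+\frac p{Dq}\sum_{j,u}\delta_{y_{j,u}},\qquad\rho_v=(1-p)\delta_o+\frac pD\sum_j\delta_{y_{j,v_j}}.$$
Then $\mathrm{KL}(\rho_v\|\pi)=p\log q\le k$.

**The self-distance.** Let $N_j,N_j'$ count the occurrences of $y_{j,v_j}$ in two independent samples of size $n$ from $\rho_v$. Normalizing critics by $f(o)=0$ gives $|f|\le1$, so
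$$\sigma_n(\rho_v)\le\frac1n\sum_j\mathbb E|N_j-N_j'|\le\beta:=\sqrt{\frac{2pD}n},\qquad\beta^2\le\frac{8p^3}k+\frac{2p}n.$$
Since $p^3\le10^{-15}ks^2$ and $1/n\le s^2$, we have $\beta\le s/2$. Also $\beta^2/p^2\le8\cdot10^{-5}+2/(np)$ and $np\ge10^{-5}n^{2/3}$. Hence $\beta\le p/100$ for $n_0$ large enough.

**The conditions of Lemma A.2.** Let
$$P_0=(1-p)\delta_o+p\,\mathrm{Unif}\big([D]\times\{0,1\}^q\big),\qquad L_v(o)=1,\qquad L_v(j,x)=2x_{v_j}.$$
We take $a=3p/4$ and $\eta=p/8$.

For condition 1, we have $P_0[L_vL_{v'}]=1+pA/D$, where $A=\#\{j:v_j=v_j'\}\sim\mathrm{Bin}(D,1/q)$. Using $np/D\le k/(4p)$,
$$\mathbb E\,(1+pA/D)^n\le\mathbb E\,e^{npA/D}\le\exp\big(De^{np/D}/q\big)\le\exp\big(ne^{-k/(4p)}\big).$$
Since $k\ge\log n$ and $p\le10^{-5}$, this is at most $1+1/25$.

For condition 2, use the critic $f=d(\cdot,\operatorname{supp}\rho_v)$. It satisfies $\rho_vf=0$ and $P_0f=3p/4$.

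For condition 3, consider the map that fixes $o$ and sends $(j,x)$ to $y_{j,v_j}$. It pushes $P_v$ forward to $\rho_v$, and it moves each point of $\operatorname{supp}P_v\setminus\{o\}$ by $\frac12$. Thus $W_1(P_v,\rho_v)\le p/2$.

The same map sends $S\sim P_v^{\otimes n}$ to an iid sample $\tilde S$ from $\rho_v$. If $N$ counts the points of $S$ other than $o$, then
$$\hat{\mathcal R}_S(\rho_v)\le\frac N{2n}+\hat{\mathcal R}_{\tilde S}(\rho_v),\qquad\mathbb E\,\hat{\mathcal R}_{\tilde S}(\rho_v)=\sigma_n(\rho_v).$$
Consequently,
$$\mathbb E\big(\hat{\mathcal R}_S(\rho_v)-p/2\big)_+\le\tfrac12\sqrt{p/n}+\beta\le2\beta\le p/50.$$
By Markov's inequality, $\hat{\mathcal R}_S(\rho_v)\le5p/8=a-\eta$ with probability at least $0.84$. Lemma A.2 yields slack $p/8$. □

**Remark.** Both lower bounds persist if certificates need only cover posteriors equivalent to $\pi$, as in Theorem 2.1. Replace $\rho_v$ by $(1-\zeta)\rho_v+\zeta\pi$. The divergence does not increase, each risk and distance moves by at most $\zeta$, and each self-distance moves by at most $2\zeta$. Both constructions meet their self-distance constraints with a factor $2$ to spare, so a small $\zeta>0$ only changes $c$.

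### A.6. Proof of Proposition 4.1

Let $\tau=\sqrt{D/n}\le\frac12$. Let $\mathcal X$ be the ball of radius $\frac12$ in $(\mathbb R^D,\|\cdot\|_1)$, and let the critics be $x\mapsto\langle w,x\rangle$ with $\|w\|_\infty\le1$. Then $d_{\mathcal F}$ is the $\ell_1$ distance between means. Let $P^*$ be uniform on the points $\pm e_i/2$. The prior puts mass $\frac12$ on $0$ and mass $\frac1{4D}$ on each point $\pm\tau e_i$.

The sample mean $\bar x$ satisfies $\mathbb E\|\bar x\|_2^2=1/(4n)$. With probability at least $3/4$, we therefore have $\|\bar x\|_2^2\le1/n$, and hence $\|\bar x\|_1\le\tau$. On this event, let $\rho$ put mass $|\bar x_i|/\tau$ on $\operatorname{sign}(\bar x_i)\tau e_i$ and the remaining mass on $0$. Its mean is $\bar x$, and
$$\mathrm{KL}(\rho\|\pi)\le\log\sum_y\frac{\rho(y)^2}{\pi(y)}\le\log\Big(2+\frac{4D\|\bar x\|_2^2}{\tau^2}\Big)\le\log6.$$
If $\bar y$ is the mean of $n$ fake points, then
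$$\hat{\mathcal R}_S(\rho)=\mathbb E\|\bar y-\bar x\|_1\le\sqrt{D\tau^2/n}=D/n.$$

Let $\bar x'$ be the mean of a fresh real sample. It is symmetric and independent of $\bar y$, so $\mathcal R(\rho)=\mathbb E\|\bar x'-\bar y\|_1\ge\mathbb E\|\bar x'\|_1$. The variable $U=2n\bar x'_i$ satisfies $\mathbb EU^2=n/D$ and $\mathbb EU^4\le n/D+3(n/D)^2\le4(n/D)^2$. Hölder's inequality gives
$$\mathbb E|U|\ge\frac{(\mathbb EU^2)^{3/2}}{(\mathbb EU^4)^{1/2}}\ge\frac12\sqrt{n/D}.$$
Summing over the $D$ coordinates yields $\mathcal R(\rho)\ge\frac14\sqrt{D/n}$. □
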